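# Counting the Samples in Randomized Cutting-Plane Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm of Bertsimas and Vempala finds a point of a convex set in $\mathbb{R}^n$ by querying averages of random samples. It draws $O(n^2L)$ samples in all, where $L$ is the logarithm of the ratio of the outer and inner widths. For $L\ge 2\log_2 n$, we show that this is optimal up to a constant factor among methods that query convex combinations of their samples. The samples may be weighted and reused in any way, and oracle calls are free. The same bound holds, up to a polylogarithmic factor, for methods that query arbitrary points but see the cuts only through samples, provided that they make polynomially many queries and $L$ is at least a large multiple of $\log n$.

## 1 Introduction

A cutting-plane method searches for a convex set $K\subseteq\mathbb{R}^n$ by shrinking a polytope that contains it. If $K$ lies in a cube of width $R$ and contains a cube of width $r$, the optimal number of calls to a separation oracle is $\Theta(nL)$, where $L=\log_2(R/r)$ [Yudin and Nemirovski 1976]. Querying the centroid achieves this bound [Levin 1965, Grünbaum 1960]. Bertsimas and Vempala [2004] showed that the average of $O(n)$ random points of the polytope does as well, and that $O(\log^2 m)$ points are enough for a linear program with $m$ constraints. Their algorithm therefore spends its time drawing $O(n^2L)$ samples.

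The cost of one sample has fallen considerably since then (see [Kook and Vempala 2026]), and one might expect the number of samples to fall as well. Consecutive polytopes share much of their volume, and it takes about $n$ cuts to halve the linear size of the polytope, yet every iteration estimates the centroid afresh. For a linear objective, one sample per iteration is indeed enough [Zabinsky and Smith 1992] (see also [Dabbene et al. 2010]). Could a method that remembers its samples solve the general problem with about $nL$ of them?

In this paper, we show that it cannot, as long as it keeps either of two features of the original algorithm. The first feature is that every query is a convex combination of samples. For such *hull methods* and $R/r\ge n^2$, we prove that $\Omega(n^2L)$ samples are necessary, even if oracle calls are unlimited (Theorem 8). One polytope and one deterministic oracle work against all such methods. The oracle remembers earlier queries but does not see the samples. We also find the optimal number of samples for semidefinite programs and, to within a factor $\log\log m$, for linear programs with $m\ge(nL)^2$ constraints.

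The second feature is that the query points depend on the cuts only through the samples. Such *blind methods* may extrapolate or use any other estimator. With $q$ queries they need $\Omega(n^2L/\log^4q)$ samples, provided that $n\le q\le\exp(cn^{1/3})$ and $L\ge C\log q$ (Theorem 12). Some restriction is unavoidable, since the algorithm of Vaidya [1996] has neither feature and draws no samples.

The closest earlier results concern a single body. Hayakawa, Lyons and Oberhauser [2023] bound the number of samples whose hull is likely to contain a given point in terms of the halfspace depth of that point. Liu, Peng, Stepin and Tang [2026] show that locating one centroid takes $\Omega(n^3/\log^2n)$ membership queries, and Vempala [2026] proves nearly quadratic membership lower bounds for optimization and sampling. These results do not say how costs accumulate over a sequence of cuts. We know of no earlier lower bound on the total number of samples when samples may be reused.

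Our tools are classical. We place all the samples in one Poisson process by thinning [Lewis and Shedler 1979]; a related coupling is used for smoothed adversaries in [Haghtalab et al. 2021]. Separating this process from $K$ is a perceptron capacity problem in the sense of [Gardner 1988], which we treat by symmetrization in the spirit of [Koltchinskii and Mendelson 2015].

## 2 The model

Throughout, $n$ is larger than an absolute constant, and $c,C$ denote positive absolute constants. The set $K$ lies in $P_0=[0,R]^n$ and contains an axis-aligned cube of width $r$. A method *succeeds* if it queries a point of $K$; its output counts as a query. Fix $\Lambda\ge1$.

> **Hull method.** Let $P$ be the intersection of $P_0$ with all the halfspaces reported so far. Take finitely many of the following steps, in any order.
>
> 1. *Sample.* Choose a probability density $p$ on $P_0$ with $p\le\Lambda/\mathrm{vol}(P)$, and receive a fresh random point drawn from $p$.
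> 2. *Query.* Choose $z$ in the convex hull of the center of $P_0$ and all the samples received so far. The oracle either confirms that $z\in K$ or reports a halfspace that contains $K$ but not $z$.

All choices may depend on the whole history and on private coins. With $\Lambda=1$, the method can sample uniformly from $P$, from any earlier polytope, or from any other set between $P$ and $P_0$. This includes the polytope of [Bertsimas and Vempala 2004], in which each cut is moved back to pass through its query point. Larger $\Lambda$ allows nonuniform samplers. The hull restriction arises naturally in Section 6 of that paper, where it keeps the queries inside a set known only through membership.

A *blind method* may query any point of $\mathbb{R}^n$, but is told only whether the point is in $K$. The oracle's halfspace is moved back to the query point and passed to a sampler. On request, the sampler returns a fresh uniform point of the current polytope.

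Table 1 lists the bounds for $\Lambda=1$. The lower bounds for hull methods assume $R/r\ge n^2$. In the last two rows, $q$ bounds the number of queries, and its allowed range is given in Theorems 11 and 12. The upper bounds use $O(nL)$ queries.

| Setting | Bertsimas–Vempala | New upper bound | Lower bound |
|---|---|---|---|
| Hull, general | $O(n^2L)$ | | $\Omega(n^2L)$ |
| Hull, $k\times k$ semidefinite program, $k\ge3$ | $O(n^2L)$ | $O(nL\min\{n,k\})$ | $\Omega(nL\min\{n,k\})$ |
| Hull, linear program, $m\ge(nL)^2$ | $O(nL\log^2m)$ | $O(nL\min\{n,\log m\})$ | $\Omega\big(nL\min\{n,\frac{\log m}{\log\log m}\}\big)$ |
| Hull, subgradients of a fixed function | $O(n^2L)$ | | $\Omega(n^2L/\log q)$ |
| Blind, $L\ge C\log q$ | $O(n^2L)$ | | $\Omega(n^2L/\log^4q)$ |

Table 1: Total number of samples

For hull methods, we put $K$ in a corner of the cube. The oracle cuts the corner with nearly parallel hyperplanes, tilting them slightly to avoid all the queries so far. Such tilts can avoid about $n$ samples (Lemma 5). If the oracle always takes the least possible tilt, then all these cuts together remove only a constant fraction of the volume (Lemma 6).

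## 3 Preliminaries

A random vector is *isotropic* if it has mean zero and identity covariance. A convex body is isotropic if its uniform distribution is. We use the following known results.

**Theorem 1** [Bertsimas and Vempala 2004, Theorem 3 and Lemma 4] *Let $Q$ be an isotropic convex body. A halfspace containing a point at distance $t$ from the origin contains at least a fraction $1/e-t$ of $Q$. Every one-dimensional marginal of $Q$ has density at most $1$.*

**Theorem 2** *Let $X$ be an isotropic logconcave random vector in $\mathbb{R}^h$.*

*(a)* [Lovász and Vempala 2007] *For every unit vector $v$ and $t\ge0$, $\Pr(|v^TX|\ge t)\le e^{1-t}$.*

*(b)* [Klartag and Lehec 2025] *The density of $X$ is at most $C_0^h$, where $C_0\ge1$ is an absolute constant.*

Next we set up coordinates at the corner. Fix $1\le d\le n/2$ and $0<\varepsilon\le1/100$, and let
$$\ell(x)=\sum_{i=1}^nx_i,\qquad y(x)=(x_{2p-1}-x_{2p})_{p=1}^d,\qquad \Gamma=\Big[-\frac{\varepsilon}{\sqrt d},\frac{\varepsilon}{\sqrt d}\Big]^d .$$
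We call the elements of $\Gamma$ *tilts*. Every tilt $g$ satisfies $\|g\|\le\varepsilon$, and $|g^Ty(x)|\le\varepsilon\ell(x)$ for $x\ge0$. For $j\ge0$ let
$$b_j=Re^{-j/n},\qquad \Delta_j=\{x\ge0\mid\ell(x)\le b_j\}.$$
Then $\Delta_j\subseteq P_0$ and $\mathrm{vol}(\Delta_j)=e^{-j}\mathrm{vol}(\Delta_0)$.

**Definition 1** *A tilt $g$ separates a set $X$ at level $j$ if $\ell(x)+g^Ty(x)\ge b_j$ for all $x\in X$.*

A tilt that separates $X$ also separates its convex hull. Every tilt separates the center of $P_0$ at every level.

Write a point of the orthant as $x=\ell\omega$ with $\ell(\omega)=1$, and put $\xi=n\,y(\omega)$. Then
$$\ell(x)+g^Ty(x)=\ell\cdot(1+g^T\xi/n).\tag{1}$$
In these coordinates, Lebesgue measure is a multiple of the product of $\ell^{n-1}d\ell$ and the uniform distribution of $\omega$ on its simplex.

**Lemma 3** *Let $\omega$ be uniform, let $S$ be an independent Gamma variable of shape $n$ and mean $n$, and put $\zeta=(S/n)\xi$. The coordinates of $\zeta$ are independent with density $\frac12e^{-|t|}$. Both $X=\zeta$ and $X=\xi$ satisfy*
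$$\mathsf E(v^TX)^2\le2\|v\|^2,\qquad \mathsf E(v^TX)^4\le24\|v\|^4,\qquad \mathsf Ee^{v^TX}\le e^{2\|v\|^2}\ \text{ if }\|v\|_\infty\le\tfrac12 .$$
*Moreover, $\mathsf E|v^T\zeta|\ge\|v\|/2$. The bounds for $\zeta$ hold for any number of independent coordinates with this density.*

**Proof**
The coordinates of $S\omega$ are independent standard exponentials, and $\zeta=y(S\omega)$. Each coordinate of $\zeta$ has second moment $2$, fourth moment $24$ and moment generating function $1/(1-t^2)$. This gives the upper bounds for $\zeta$. They pass to $\xi=\mathsf E(\zeta\mid\omega)$ by Jensen's inequality. The last bound follows from Hölder's inequality in the form $\mathsf E|Y|\ge(\mathsf EY^2)^{3/2}/(\mathsf EY^4)^{1/2}$. ∎

Finally, we need the standard symmetrization and contraction inequalities with a linear term present (see [Meir and Zhang 2003]).

**Lemma 4** *Let $V_1,\dots,V_d$ be independent integrable random vectors, and let $s_1,\dots,s_d$ be independent uniform signs, independent of them. For any compact set $T$, vector $\kappa$ and $\lambda>0$,*
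$$\mathsf E\sup_{w\in T}\Big[\kappa^Tw+\lambda\sum_p\big(\mathsf E|V_p^Tw|-|V_p^Tw|\big)\Big]\le\mathsf E\sup_{w\in T}\Big(\kappa+2\lambda\sum_ps_pV_p\Big)^Tw .$$

**Proof**
By Jensen's inequality we may replace $\mathsf E|V_p^Tw|$ by $|V_p'^Tw|$, where $V_p'$ is an independent copy. By symmetry we may then multiply the $p$th difference by $s_p$. Splitting the supremum in two, with half of $\kappa^Tw$ in each part, gives the upper bound
$$\mathsf E\sup_w\Big[\kappa^Tw+2\lambda\sum_ps_p|V_p^Tw|\Big].$$
We remove the absolute values one at a time. For bounded functions $a,t$ on $T$ and a uniform sign $s$,
$$\mathsf E\sup_w\big[a(w)+s|t(w)|\big]\le\tfrac12\sup_{w,w'}\big[a(w)+a(w')+|t(w)-t(w')|\big]=\mathsf E\sup_w\big[a(w)+s\,t(w)\big].$$
The equality holds because $w$ and $w'$ can be exchanged. ∎

## 4 Analysis

In this section, we prove that hull methods need $\Omega(ndL)$ samples when the normals of the cuts lie in a subspace of dimension $d+1$, and that this many suffice. Set
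$$W=\frac{\varepsilon^2d}{40000},\qquad J=\Big\lfloor n\ln\frac{R}{2nr}\Big\rfloor .$$
We assume $R/r\ge n^2$, so that $nL/4\le J\le 0.7\,nL$ and $b_J\ge2nr$.

### 4.1 Geometric properties

The first lemma says that a single tilt can avoid about $W$ random points below a level without exposing any of the infinitely many random points above it.

**Lemma 5** *Let $X$ be a Poisson process on the orthant with constant intensity $W/\mathrm{vol}(\Delta_j)$. With probability at least $9/10$, some tilt separates $X$ at level $j$.*

**Proof**
For a point of $X$, put $u=n\ln(b_j/\ell)$. The values $u_i$ form a Poisson process on $\mathbb{R}$ with intensity $We^{-u}du$, and the $\omega_i$ are independent uniform marks. By (1), we need a tilt with
$$g^T\xi_i\ge n(e^{u_i/n}-1)\quad\text{for all }i.\tag{2}$$
Since $|g^T\xi_i|\le n/100$, every tilt satisfies (2) when $u_i\le-n/50$. We discard these points. The expected number that remain is $We^{n/50}$.

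Give each remaining point an independent $S_i$ as in Lemma 3, and let $\zeta_i=(S_i/n)\xi_i$. By the Chernoff bound, $\Pr(S_i/n\notin[\frac12,2])\le2e^{-n/6}$. So all remaining points have $S_i/n\in[\frac12,2]$ and $u_i\le n$, except with probability
$$2We^{n/50-n/6}+We^{-n}\le0.04 .$$
Now $n(e^{u/n}-1)$ is at most $2u$ on $[0,n]$ and at most $u/2$ on $[-n,0]$. Outside the exceptional event, (2) therefore follows from
$$g^T\zeta_i\ge\kappa(u_i)\ \text{ for all }i,\qquad\text{where }\ \kappa(u)=\begin{cases}4u,&u\ge0,\\ u/4,&u<0.\end{cases}\tag{3}$$
It remains to show that, without any conditioning, (3) has no solution in $\Gamma$ with probability at most $0.06$.

Let $\kappa=(\kappa(u_i))_i$, and let $V_p=(\zeta_{ip})_i$ collect the $p$th coordinates. Given the $u_i$, all entries of $V_1,\dots,V_d$ are independent with density $\frac12e^{-|t|}$. If (3) has no solution, then by the separation theorem there is a unit vector $w\ge0$ with
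$$\kappa^Tw>\max_{g\in\Gamma}g^T\sum_iw_i\zeta_i=\frac{\varepsilon}{\sqrt d}\sum_{p=1}^d|V_p^Tw| .$$
Consider the nonnegative random variable
$$Z=\sup_{w\ge0,\ \|w\|\le1}\Big[\kappa^Tw+\frac{\varepsilon}{\sqrt d}\sum_{p=1}^d\big(\mathsf E|V_p^Tw|-|V_p^Tw|\big)\Big],$$
where the inner expectations are taken given the $u_i$. By the last bound of Lemma 3, if (3) has no solution then $Z\ge\varepsilon\sqrt d/2$.

On the other hand, Lemma 4 gives $\mathsf EZ\le\mathsf E\|(\kappa+2\varepsilon H)_+\|$, where $H=d^{-1/2}\sum_ps_pV_p$. Let $H_*$ have the common distribution of the entries of $H$. By the Cauchy–Schwarz inequality, and summing over the Poisson process,
$$(\mathsf EZ)^2\le W\int_{-\infty}^\infty e^{-u}\,\mathsf E\big(\kappa(u)+2\varepsilon H_*\big)_+^2\,du .$$
For $u\ge0$, the expectation is at most $16u^2+8\varepsilon^2$, so this range contributes at most $33$ to the integral. For $u<0$, we use $t_+^2\le e^{8t}$ and Lemma 3 to bound the expectation by $e^{2u}\,\mathsf Ee^{16\varepsilon H_*}\le2e^{2u}$, so this range contributes at most $2$. Hence $\mathsf EZ\le6\sqrt W=0.03\,\varepsilon\sqrt d$, and Markov's inequality finishes the proof. ∎

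The oracle's tilts will be the points nearest to the origin in a decreasing sequence of convex sets. The next lemma shows that such a sequence, however long, has about the same effect on a random point as a single tilt.

**Lemma 6** *Let $g_0=0,g_1,\dots,g_T$ have length at most $\varepsilon$ and satisfy $\|g_t-g_s\|^2\le\|g_t\|^2-\|g_s\|^2$ for $s<t$. Then, for uniform $\omega$,*
$$\Big(\mathsf E\max_t|g_t^T\xi|^4\Big)^{1/4}\le17\varepsilon .$$

**Proof**
We use chaining. Divide $[0,\varepsilon^2]$ into $2^i$ equal dyadic intervals, and let $\pi_i(t)$ be the first index $s$ for which $\|g_s\|^2$ lies in the same interval as $\|g_t\|^2$. Then $g_{\pi_0(t)}=0$. Also $g_{\pi_i(t)}=g_t$ for large $i$, because terms of equal length coincide.

The difference $g_{\pi_i(t)}-g_{\pi_{i-1}(t)}$ takes at most $2^i$ values, each of length at most $\varepsilon2^{-(i-1)/2}$. By Lemma 3 and the triangle inequality in $L^4$, the quantity in the lemma is at most
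$$\sum_{i\ge1}(24\cdot2^i)^{1/4}\,\varepsilon\,2^{-(i-1)/2}\le17\varepsilon .\qquad∎$$

### 4.2 Number of samples

A method chooses its distributions adaptively, so its samples are not independent. The next lemma removes this difficulty by placing them inside a Poisson process that does not depend on the method.

**Lemma 7** *Suppose that the run of a hull method has a nondecreasing phase counter $j$, starting at $0$ and determined by the history, with the following properties for $j<J$.*

*(a) Whenever a sample is drawn in phase $j$, $\mathrm{vol}(P)\ge\frac12\mathrm{vol}(\Delta_{j+2})$.*

*(b) The counter moves past $j$ only when no tilt separates the samples drawn so far at level $j$.*

*Then the counter reaches $J$ with at most $N$ samples with probability at most $\frac15+\frac{48\Lambda N}{WJ}$.*

**Proof**
Let $\Pi$ be a Poisson process of unit intensity on triples $(x,v,t)$, with $x$ in the orthant, $v\in[0,1]$ and $t\ge0$. We regard $t$ as time and generate the samples from $\Pi$, starting at $T_0=0$.

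Suppose that the $i$th request is made in phase $j_i$, with density $p_i\le M_i=\Lambda/\mathrm{vol}(P)$. Take the first triple after time $T_{i-1}$ that has $v<p_i(x)/M_i$. Return its $x$, and let $T_i$ be its time. By the strong Markov property, given the past, $x$ has density $p_i$ and $T_i-T_{i-1}=M_i\tau_i$ with $\tau_i$ standard exponential. So the run has the correct distribution. We stop after $N$ samples or when the counter reaches $J$; then $\mathsf E\sum_i\tau_i\le N$.

Call a level $j$ *good* if some tilt separates, at level $j$, the points $x$ of all triples with $t\le t_j=W/\mathrm{vol}(\Delta_j)$. By Lemma 5, each level is good with probability at least $9/10$. By Markov's inequality, at least $J/2$ of the levels $0,\dots,J-1$ are good with probability at least $4/5$.

By (b), the counter can move past a good level $j$ only after the time has exceeded $t_j$. By (a), $M_i\le15\Lambda/\mathrm{vol}(\Delta_{j_i})$. So every good level $j$ that is passed satisfies
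$$\sum_{i:\,j_i\le j}\tau_i\,e^{j_i-j}\ge\frac{W}{15\Lambda}.$$
Suppose that the counter reaches $J$ and that at least $J/2$ levels are good. Adding these inequalities, in which each $\tau_i$ has total weight at most $e/(e-1)$, gives $\sum_i\tau_i\ge WJ/(48\Lambda)$. By Markov's inequality, this has probability at most $48\Lambda N/(WJ)$. ∎

We can now describe the instance. Take $\varepsilon=1/100$. Let $\Gamma'$ be the set of tilts whose coordinates are multiples of $\varepsilon/(\sqrt d\,\lceil\sqrt d\,\rceil)$, and let $K$ consist of the points of $P_0$ that satisfy
$$\ell(x)+g^Ty(x)\le b_j\qquad\text{for all }g\in\Gamma',\ 1\le j\le J.\tag{4}$$
Since $b_J\ge2nr$, the polytope $K$ contains $[0,r]^n$.

> **Oracle.** Keep a phase $j$, initially $0$, and the set $X$ of past queries. On a query $z\in P_0$:
>
> 1. Add $z$ to $X$. While $j<J$ and no tilt separates $X$ at level $j$, increase $j$ by one.
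> 2. If $j=J$, report any constraint in (4) that $z$ violates, or confirm that $z\in K$.
> 3. If $j<J$, let $g$ be the shortest tilt that separates $X$ at level $j$. Round $g$ to $g'\in\Gamma'$, rounding coordinate $p$ up if $y_p(z)\ge0$ and down otherwise. Report $\ell(x)+g'^Ty(x)\le b_{j+1}$.

The answer in Step 3 is one of the constraints (4). The point $z$ violates it, because $\ell(z)+g'^Ty(z)\ge\ell(z)+g^Ty(z)\ge b_j$. Hull methods never query outside $P_0$, so all the normals they receive lie in a subspace of dimension $d+1$.

**Theorem 8** *Let $R/r\ge n^2$ and $1\le d\le n/2$. Against this oracle, a hull method that draws at most $c\,ndL/\Lambda$ samples succeeds with probability at most $1/3$, whatever its number of queries. In particular, taking $d=\lfloor n/2\rfloor$, hull methods need $\Omega(n^2L/\Lambda)$ samples.*

**Proof**
A method can succeed only in phase $J$. Since $WJ=\Omega(ndL)$, it suffices to verify the hypotheses of Lemma 7. Property (b) holds because a tilt that separates the samples also separates all the queries.

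To prove (a), fix any history that ends in a phase $j<J$. Consider a phase $i\le j$, and let $g_1,g_2,\dots$ be its unrounded tilts. They are the points nearest to the origin in a decreasing sequence of closed convex sets. Hence $g_s^T(g_t-g_s)\ge0$ for $s<t$, which is the hypothesis of Lemma 6.

Now let $x$ be uniform in $\Delta_{j+2}$, and let $Y_i$ be the maximum of $|g'^T\xi|$ over the tilts reported in phase $i$, or $0$ if there are none. Rounding changes each coordinate by at most $\varepsilon/d$, and so changes $g^T\xi$ by at most $\varepsilon\|\xi\|_1/d$. By Lemmas 3 and 6,
$$(\mathsf EY_i^2)^{1/2}\le17\varepsilon+\sqrt2\,\varepsilon\le19\varepsilon .$$
If $x$ violates a cut of phase $i$, then by (1),
$$Y_i>n\Big(\frac{b_{i+1}}{b_{j+2}}-1\Big)\ge j+1-i .$$
By Chebyshev's inequality, $x$ violates some cut with probability at most $(19\varepsilon)^2\sum_{s\ge1}s^{-2}<\frac12$. This proves (a). ∎

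### 4.3 Linear and semidefinite programming

The following upper bound matches Theorem 8. It extends Lemma 5 and Corollary 8 of [Bertsimas and Vempala 2004] by a routine chaining argument. We say that a set $A$ of normals has *dimension* $D$ if the halfspaces $\{x\mid a^Tx\ge0\}$, $a\in A$, have VC dimension $D$. A subset of a $(d+1)$-dimensional subspace has dimension at most $d+1$.

**Theorem 9** *Suppose that on queries in $P_0$ the oracle's normals come from a fixed set of dimension at most $D$, where $D\ge1$. Then the Bertsimas–Vempala algorithm with $CD$ samples per iteration succeeds after an expected number $O(nDL)$ of samples.*

**Proof**
Make the current polytope isotropic by an affine map, and scale the normals to unit length. Neither operation changes their dimension.

A class of VC dimension at most $D$ has an $\eta$-net of size at most $e(D+1)(2e/\eta)^D$ in $L^1$ of any probability measure [Haussler 1995]. Two halfspaces whose normals form an angle $\alpha$ differ on a set of Gaussian measure $\alpha/\pi$. So for each $i\ge0$ the normals have a Euclidean $2^{-i}$-net $A_i$ with $\ln|A_i|=O(D(i+1))$.

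Let $z$ be the average of $N$ samples. By Theorem 2(a) and Bernstein's inequality, for each $v$ and $t>0$,
$$|v^Tz|\le C\|v\|\big(\sqrt{t/N}+t/N\big)$$
with probability at least $1-2e^{-t}$. Apply this to the elements of $A_0$, and to the differences of length at most $3\cdot2^{-i}$ between elements of $A_i$ and $A_{i-1}$, taking $t$ to be a large multiple of $D(i+1)$. Summing over $i$, we find that with probability at least $1/2$, every normal $a$ satisfies $|a^Tz|=O(\sqrt{D/N}+D/N)$. This is at most $1/30$ when $N$ is a large multiple of $D$.

In that case Theorem 1, applied to the point $(a^Tz)a$, shows that the cut through $z$ removes at least a third of the volume. Since $\mathrm{vol}(K)\ge r^n$, this can happen at most $2nL$ times. ∎

In the next statement, $K$ is the part of $P_0$ that satisfies the constraints of a program. For a linear program, the oracle reports some violated constraint. For a semidefinite program $A(x)\succeq0$, where $A$ is an affine map into the symmetric $k\times k$ matrices, it reports some violated inequality $v^TA(x)v\ge0$.

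**Corollary 10** *Let $R/r\ge n^2$ and $\Lambda=1$. The worst-case number of samples that hull methods need in order to succeed with probability $2/3$ is*

*(a) $\Theta(nL\min\{n,k\})$ for semidefinite programs with $k\ge3$;*

*(b) $O(nL\min\{n,\log m\})$ and $\Omega(nL\min\{n,\log m/\log\log m\})$ for linear programs with $m\ge(nL)^2$ constraints.*

**Proof**
Every set of normals has dimension at most $n$, and a set of $m$ normals has dimension at most $\log_2m$. For a semidefinite program, $a^Tx$ is a quadratic polynomial in $v\in\mathbb{R}^k$ for each $x$. By Warren's bound, $s\ge k$ such polynomials have at most $(16es/k)^k$ sign patterns (see [Goldberg and Jerrum 1995]), so the dimension is $O(k)$. Theorem 9 and Markov's inequality give the upper bounds.

Including the facets of the cube, the program (4) has at most $nL(2\lceil\sqrt d\,\rceil+1)^d$ constraints. This is at most $m$ for $d=\lfloor\min\{n/2,\ \ln m/(4\ln\ln m)\}\rfloor$, so Theorem 8 gives the lower bound in (b).

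For (a), take $d=\min\{k-2,\lfloor n/2\rfloor\}$, write $t=b_J-\ell(x)$, and let
$$A(x)=\begin{pmatrix}t&\varepsilon y(x)^T&0\\ \varepsilon y(x)&tI_d&0\\0&0&1\end{pmatrix},$$
padded with zeros if necessary. The constraint $A(x)\succeq0$ says that $\ell(x)+\varepsilon\|y(x)\|\le b_J$, which holds on $[0,r]^n$. Given a tilt $g$ and $j\le J$, choose a unit vector $(v_0,v_1)\in\mathbb{R}\times\mathbb{R}^d$ with $2\varepsilon v_0v_1=-g$. This is possible because $\|g\|\le\varepsilon$. For $v=(v_0,v_1,\sqrt{b_j-b_J})$ we have
$$v^TA(x)v=b_j-\ell(x)-g^Ty(x).$$
So every answer that our oracle gives before phase $J$ is a legal answer for this program. The proof of Theorem 8 uses no other answers. ∎

## 5 A fixed objective function

The oracle of Section 4 has memory, and it often reports redundant constraints. At the price of one logarithm, we can replace it by the subgradient oracle of the explicit function
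$$f(x)=\sum_{i=1}^nx_i+\frac{\varepsilon}{\sqrt d}\sum_{p=1}^d|x_{2p-1}-x_{2p}|=\max_{g\in\Gamma}\big(\ell(x)+g^Ty(x)\big).$$
On $P_0$, the minimum of $f$ is $0$ and the maximum is at least $nR$. A query $z$ returns $f(z)$ and a subgradient $a_z$. We allow the usual deep cuts: if $f_*$ is the least value seen so far, then $P$ consists of the points of $P_0$ with $f(z)+a_z^T(x-z)\le f_*$ for all past queries $z$.

**Theorem 11** *Let $R/r\ge n^2$ and $3\le q\le e^{cn}$, and take $d=\lfloor n/2\rfloor$ and $\varepsilon=1/(100\sqrt{\ln q})$. A hull method with at most $q$ queries and at most $c\,n^2L/(\Lambda\log q)$ samples finds a point with $f\le nr$ with probability at most $1/3$.*

**Proof**
Define the phase to be the least $j\ge0$ with $f_*\ge b_j$, capped at $J$, where initially $f_*=\infty$. A value $f\le nr$ takes the counter to $J$. If a tilt separates the samples at level $j$, then $f\ge b_j$ at every permitted query. This gives property (b) of Lemma 7.

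In a phase $j<J$, each cut has the form $\ell(x)+g^Ty(x)\le f_*$ with $g\in\Gamma$ and $f_*\ge b_j$. By (1), a uniform point of $\Delta_{j+1}$ can violate it only if $g^T\xi\ge1$. Put $t=1/(4\varepsilon^2)$. Since $q\le e^{cn}$, we have $t\|g\|_\infty\le1/2$, and Lemma 3 gives
$$\Pr(g^T\xi\ge1)\le e^{2t^2\varepsilon^2-t}=e^{-1/(8\varepsilon^2)}\le\frac1{2q}.$$
A union bound over the cuts gives property (a). Now apply Lemma 7, with $WJ=\Omega(n^2L/\log q)$. ∎

## 6 Arbitrary query points

A method that can leave the hull would solve the instances above by going straight to the corner. Against blind methods we therefore hide both the target and the directions of the cuts.

**Theorem 12** *Let $n\le q\le\exp(cn^{1/3})$ and $L\ge C\log q$. There is a distribution over cubes $K$ of width $r$ and separation oracles with memory for which every blind method with at most $q$ queries and at most $c\,n^2L/\log^4q$ samples succeeds with probability at most $1/10$.*

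**Proof**
With $C_0$ as in Theorem 2, set
$$h=\lceil\log_2(100q)\rceil,\qquad\alpha=\frac1{32eC_0},\qquad\eta=\frac{\alpha}{3h},\qquad B=\Big\lfloor\frac{\alpha^2n}{270h^3}\Big\rfloor .$$
The upper bound on $q$ ensures that $B\ge1$ and $h\le n/2$. It suffices to consider methods that draw at most $N=nLB/(8h)$ samples.

*The process.* Choose $x^*$ uniformly in $P_0$. We first describe an idealized process in which every query $z$ is rejected. The current polytope $P$ is cut by a hyperplane through $z$, and the side containing $x^*$ is kept.

Call $z$ *shallow* if some hyperplane through it has at most a fraction $2^{-h}$ of $P$ on one side, and *deep* otherwise. A shallow query is answered with such a hyperplane.

Deep queries are answered in rounds. At the start of a round, let $Q$ be the current polytope, with centroid $\mu$ and covariance $\Sigma$. Let $E$ be spanned by eigenvectors for the $\lceil n/2\rceil$ largest eigenvalues of $\Sigma$. Choose a uniformly random orthonormal frame $\theta_1,\dots,\theta_h$ in $E$, and put
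$$u_i(x)=\theta_i^T\Sigma^{-1/2}(x-\mu),\qquad|x|_Q=\|\Sigma^{-1/2}(x-\mu)\| .$$
The $i$th deep query $z$ of the round is answered with the hyperplane $u_i(x)=u_i(z)$. The $(h+1)$st deep query closes the round and becomes the first query of the next one. The first round starts with the run.

Given the full history of samples, frames and cuts, $x^*$ is uniform in $P$. So each side of a cut is kept with probability proportional to its volume.

*Three unlikely events.* We say that the process *fails* at the first occurrence of any of the following events.

(i) A shallow cut keeps its small side. This has probability at most $q2^{-h}$ over the whole run.

(ii) Within a round, $\mathrm{vol}(P)$ falls below $4^{-h}\mathrm{vol}(Q)$. Let $i\le h$ count the deep cuts made so far in the round. Then $2^{-i}\mathrm{vol}(Q)/\mathrm{vol}(P)$, set to zero once (i) occurs, is a nonnegative supermartingale. It starts at $1$ and would have to exceed $2^h$. So the probability is at most $2^{-h}$ per round.

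(iii) While at most $B$ samples have been drawn in a round, some query $z$ has $|u_i(z)|>\eta|z|_Q$ for some $i\le h$. Here we include the queries that open and close the round.

To bound (iii), fix the history at the start of the round and the coins of the method. As the method is blind, the queries it makes before its $(B+1)$st further sample are functions of the next $B$ samples. If these samples were independent uniform points of $Q$, independent of the frame, then the standard bound on spherical caps would give probability at most $2qh\,e^{-n\eta^2/4}$.

In the actual process, given the frame and $x^*$, each sample has conditional density at most $4^h/\mathrm{vol}(Q)$ on $Q$. This remains true if, once the round or the run ends or the process fails, we complete the list with uniform points of $Q$. Hence (iii) has probability at most
$$4^{hB}\cdot2qh\,e^{-n\eta^2/4}\le2^{-h}$$
per round, since $n\eta^2/4\ge5hB$ and $2qh\le e^{2h}$.

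There are at most $q$ rounds, so the process fails with probability at most $3q2^{-h}\le0.03$.

*Without failure, every closed round contains more than $B$ samples.* Suppose that a round closes with at most $B$ samples, and let $z$ be one of its $h+1$ deep queries. Every halfspace containing $z$ contains at least a fraction $2^{-h}4^{-h}$ of $Q$. By Theorem 2(a), $|z|_Q\le1+h\ln8\le3h$. Since (iii) has not occurred, $|u_i(z)|\le\alpha$ for all $i$.

After the first $h$ deep cuts, there are therefore signs $s_i$ such that $s_iu_i\ge-\alpha$ on $P$ for all $i$. Let $z$ be the closing query. The part of $P$ on which $\sum_is_iu_i(x)\le\sum_is_iu_i(z)$ is mapped by $(s_iu_i+\alpha)_{i\le h}$ into the simplex $\{v\ge0\mid\sum_iv_i\le2h\alpha\}$. Under the uniform distribution on $Q$, the vector $(u_1,\dots,u_h)$ is isotropic and logconcave. By Theorem 2(b), this part of $P$ has volume at most
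$$\frac{(2h\alpha C_0)^h}{h!}\,\mathrm{vol}(Q)\le16^{-h}\,\mathrm{vol}(Q)\le4^{-h}\,\mathrm{vol}(P).$$
So $z$ is shallow, a contradiction.

*Without failure, deep cuts have small area.* At most $N/B$ rounds are closed, so every round starts with
$$\mathrm{vol}(Q)\ge4^{-hN/B}R^n=2^{-nL/4}R^n .$$
Let $\sigma^2$ be the least eigenvalue of $\Sigma$ on $E$. All eigenvalues are at most $nR^2$, and at least $n/2$ of them are at most $\sigma^2$. Since the Gaussian maximizes entropy for a given covariance,
$$\mathrm{vol}(Q)\le(2\pi e)^{n/2}\sqrt{\det\Sigma}\le\big(2\pi e\,\sigma R\sqrt n\big)^{n/2}.$$
It follows that $\sigma\ge\sigma_0=R2^{-L/2}/n$. The normal of a deep cut lies in $E$. By Theorem 1, its hyperplane meets $P$ in a set of area at most $\mathrm{vol}(Q)/\sigma_0\le4^h\mathrm{vol}(P)/\sigma_0$.

*A cube around $x^*$ survives.* Let $Y$ be the ratio of the surface area of $P$ to its volume, set to zero after a failure. Initially $Y=2n/R$. The expected value of $Y$ after a deep cut is at most the total surface area of the two sides divided by $\mathrm{vol}(P)$. So a deep cut increases the expectation by at most $2\cdot4^h/\sigma_0$. For a shallow cut only the large side contributes. Its surface area is at most that of $P$, by convexity, so the expectation does not increase. At the end of the run,
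$$\mathsf EY\le\frac{2n}{R}+\frac{2q4^h}{\sigma_0}.$$

Let $K$ be the cube of width $r$ centered at $x^*$. The points of a convex body within distance $t$ of its boundary have volume at most $t$ times its surface area. Hence the probability that the process does not fail, but $K$ is not in the interior of the final polytope, is at most
$$\frac{r\sqrt n}{2}\,\mathsf EY\le2n^{3/2}q\,4^h\,2^{-L/2}\le0.01,$$
where we used $n\le q$ and $L\ge C\log q$.

Finally, define the true oracle to follow the idealized process as long as its hyperplanes miss $K$, and to answer in any correct way afterwards. If $K\not\subseteq P_0$, substitute any valid instance. With probability at least $0.96$, the cube $K$ lies in the interior of the final idealized polytope. In that case the two processes agree and no query is in $K$. ∎

## 7 Extensions

Three gaps remain in Table 1: the factor $\log\log m$ for linear programs, which comes from rounding the tilts, and the powers of $\log q$ in Theorems 11 and 12. We have also not treated the range $R/r<n^2$.

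Our bounds count samples, and they are not lower bounds on the number of steps of a random walk. Consecutive points of a walk do not satisfy the conditional density bound of Section 2, so a method that uses whole trajectories falls outside the model. It would be interesting to know whether an analogue of Lemma 5 holds for trajectories, with one relaxation time of the walk playing the role of one sample.

## References

[Bertsimas and Vempala 2004] D. Bertsimas and S. Vempala, "Solving convex programs by random walks," *Journal of the ACM* 51, 540–556, 2004.

[Dabbene et al. 2010] F. Dabbene, P. S. Shcherbakov and B. T. Polyak, "A randomized cutting plane method with probabilistic geometric convergence," *SIAM J. Optim.* 20, 3185–3207, 2010.

[Gardner 1988] E. Gardner, "The space of interactions in neural network models," *J. Phys. A* 21, 257–270, 1988.

[Goldberg and Jerrum 1995] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning* 18, 131–148, 1995.

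[Grünbaum 1960] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.* 10, 1257–1261, 1960.

[Haghtalab et al. 2021] N. Haghtalab, T. Roughgarden and A. Shetty, "Smoothed analysis with adaptive adversaries," *Proc. 62nd IEEE FOCS*, 2021.

[Haussler 1995] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory A* 69, 217–232, 1995.

[Hayakawa et al. 2023] S. Hayakawa, T. Lyons and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probab. Theory Related Fields* 185, 2023.

[Klartag and Lehec 2025] B. Klartag and J. Lehec, "Affirmative resolution of Bourgain's slicing problem using Guan's bound," *Geom. Funct. Anal.* 35, 2025.

[Koltchinskii and Mendelson 2015] V. Koltchinskii and S. Mendelson, "Bounding the smallest singular value of a random matrix without concentration," *Int. Math. Res. Not.*, 2015.

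[Kook and Vempala 2026] Y. Kook and S. S. Vempala, "Spectral gaps of hit-and-run and coordinate hit-and-run," arXiv:2608.16878, 2026.

[Levin 1965] A. Yu. Levin, "On an algorithm for the minimization of convex functions," *Soviet Mathematics Doklady* 6, 286–290, 1965.

[Lewis and Shedler 1979] P. A. W. Lewis and G. S. Shedler, "Simulation of nonhomogeneous Poisson processes by thinning," *Naval Res. Logist. Quart.* 26, 403–413, 1979.

[Liu et al. 2026] Y. P. Liu, R. Peng, A. Stepin and C. Tang, "Near-optimal oracle bounds for isotropic rounding," arXiv:2610.06706, 2026.

[Lovász and Vempala 2007] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures and Algorithms* 30, 307–358, 2007.

[Meir and Zhang 2003] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Machine Learning Research* 4, 839–860, 2003.

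[Vaidya 1996] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Mathematical Programming* 73, 291–341, 1996.

[Vempala 2026] S. S. Vempala, "A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model," arXiv:2609.30215, 2026.

[Yudin and Nemirovski 1976] D. B. Yudin and A. S. Nemirovski, "Evaluation of the information complexity of mathematical programming problems," *Ekonomika i Matematicheskie Metody* 12, 128–142, 1976.

[Zabinsky and Smith 1992] Z. B. Zabinsky and R. L. Smith, "Pure adaptive search in global optimization," *Mathematical Programming* 53, 323–338, 1992.
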